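# A complexity dichotomy for minimising total average cycle stock with multiplicatively generated reorder intervals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the problem of choosing reorder intervals from a given set so as to minimise total average cycle stock under a limit on the number of replenishments. Myung and Moon proved the problem NP-hard when the set is arbitrary. We classify it when the intervals follow a fixed multiplicative rule: they are all the products, up to a given maximum, of finitely many fixed real algebraic numbers greater than one. Assuming FPT ≠ W[1], the problem is solvable in polynomial time if and only if these numbers are powers of one Pisot or Salem number. For rational numbers, this means powers of one integer. In particular, the problem is polynomial for powers of 2, NP-hard for products of powers of 2 and 3, and, under the stated assumption, not polynomial for powers of 3/2 or of √2. With no complexity assumption, the same condition characterises the rules that admit exact linear programming relaxations of polynomial size whose constraints do not depend on the item weights.

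**KEYWORDS** Inventory; complexity; power-of-two policy; knapsack problem; extended formulation

## 1. Introduction

In the model of Silver and Moon (1999), each item in a population receives a reorder interval from a restricted set, and total average cycle stock is minimised under a limit on the overall ordering rate. The set of intervals usually comes from a rule that is fixed before the item data are known. The best known rule allows a base period multiplied by any power of two (Maxwell & Muckstadt, 1985; Roundy, 1989). A planner who wants a finer choice can allow tripling as well as doubling, or can replace the ratio 2 by a smaller one. This paper asks which rules of this kind allow the problem to be solved efficiently.

We use the following notation:

- $n$ = number of items,
- $w_i>0$ = weight of item $i$ (half the value of its demand per unit time),
- $N$ = limit on the number of replenishments per unit time,
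- $T$ = set of the $m$ allowed intervals,
- $Y=\{Y_1<\dots<Y_m\}=\{1/t: t\in T\}$ = set of allowed frequencies,
- $t_i=1/y_i$ = interval chosen for item $i$.

The problem is

$$(\mathrm{P1})\qquad \min\ z(y)=\sum_{i=1}^n \frac{w_i}{y_i}\quad\text{subject to}\quad u(y)=\sum_{i=1}^n y_i\le N,\qquad y_i\in Y,\ \ i=1,\dots,n.$$

Silver and Moon (1999) gave a pseudo-polynomial dynamic program and a heuristic. Hsieh (2001) and Billionnet (2003) used multiple-choice knapsack models and their linear programming (LP) relaxations. Myung and Moon (2020) proved that (P1) is NP-hard, solved it for frequencies in arithmetic progression, and showed that the two LP relaxations give the same bound. Their reduction builds a new set of intervals from each subset sum instance, so it does not apply to a fixed rule.

To describe a rule, fix real algebraic numbers $\alpha_1,\dots,\alpha_g>1$. Let $S$ be the set of their products with nonnegative integer exponents, let $\Gamma$ be the multiplicative group they generate, and let $K=\mathbb Q(\alpha_1,\dots,\alpha_g)$, a field of degree $d$. We write **P1($S$)** for the instances of (P1) in which $T=S\cap[1,H]$ for some $H$. The set $T$ and the $n$ weights are listed explicitly. All data belong to $K$ and are encoded by rational coordinates in a fixed basis, so arithmetic and comparisons take polynomial time. For rational generators, this is the usual encoding.

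We call an algebraic integer $\beta>1$ a *Pisot or Salem number* if all its other conjugates have modulus at most one. The integers $2,3,\dots$ and the golden ratio are examples, whereas $3/2$ and $\sqrt2$ are not. We say that $S$ is of *Pisot–Salem type* if all the $\alpha_j$ are integer powers of one such number.

Our first contribution is the following classification, proved in Sections 2 and 3.

| Rule | Examples of intervals | Complexity of P1($S$) |
|---|---|---|
| Pisot–Salem type | $2^j$ | Polynomial |
| $\Gamma$ has rank one, not Pisot–Salem type | $(3/2)^j$ or $2^{j/2}$ | Not polynomial unless FPT = W[1] |
| $\Gamma$ has rank at least two | $2^i3^j$ | NP-hard |

Here FPT ≠ W[1] is the standard assumption of parameterised complexity, and it follows from the exponential time hypothesis (ETH). The hardness results also hold for the ordinary 0-1 knapsack problem with sizes in $S$.

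The main new content is in the last two rows. The first row builds on known ideas. Knapsack with divisible sizes is polynomial (Verhaegh & Aarts, 1997). For powers of an integer, the constraint of (P1) is a Kraft inequality, for which efficient methods are known in coding theory (Baer, 2006; Golin, Xu, & Yu, 2009). Counting sums of powers through their conjugates goes back to Garsia (1962), and Pisot numbers mark a related boundary for finite automata (Berend & Frougny, 1994).

Our second contribution concerns how far the LP relaxations can be strengthened. In Section 4, we give a polynomial-size relaxation with no gap for every rule of Pisot–Salem type. For every other rule, we prove that no relaxation of polynomial size, with constraints independent of the weights, is always exact.

## 2. Problem complexity

Throughout this section, $S$ is not of Pisot–Salem type. The letter $C$ and the constants implicit in $O(\cdot)$ depend only on $S$, and $C$ may change from one occurrence to the next. We reduce from the following selection problem (SP).

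**SP INSTANCE:** $k$ lists $a_{r1},\dots,a_{rq}$, $r=1,\dots,k$, of nonnegative integers, and an integer $b\ge0$.

**QUESTION:** Can we choose at most one entry from each list so that the chosen entries sum to $b$?

**Theorem 1.** *Suppose that $S$ is not of Pisot–Salem type.*

*(i) If $\Gamma$ has rank at least two, then P1($S$) is NP-hard.*

*(ii) If $\Gamma$ has rank one, then P1($S$) has no polynomial time algorithm unless FPT = W[1]. Under ETH, it has no algorithm with running time $L^{o(\log L)}$, where $L$ is the input length.*

The difficulty is that the entries of the lists cannot be written into $Y$. We instead express each entry, approximately, as the small difference between one large frequency gap and a sum of many other gaps. We then choose weights that force the corresponding items to move together. Lemma 1 supplies the gaps, Lemmas 2–4 construct the sums, and Lemma 5 chooses the weights.

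We use the following form of Baker's theorem (Baker & Wüstholz, 1993). If $p_1,\dots,p_g$ are integers of absolute value at most $B$, where $B\ge2$, then $\sum_j p_j\log\alpha_j$ is either zero or at least $B^{-C}$ in absolute value. Let $\Gamma_E$ denote the set of products $\alpha_1^{p_1}\cdots\alpha_g^{p_g}$ with all $|p_j|\le E$.

**Lemma 1.** *Given an integer $E\ge2$, we can compute in time $E^{O(1)}$ a set $T=S\cap[1,H]$ and positive numbers $\kappa,\rho\in K$, with $1+E^{-C}\le\rho\le\alpha_1$, such that:*

*(a) any two distinct frequencies differ by a factor greater than $\sqrt\rho$;*

*(b) for each $e\in\Gamma_E$, there is a frequency $y'$ with $\rho y'\in Y$ and $\rho y'-y'=\kappa e$.*

*Proof.* Put $Q=(\alpha_1\cdots\alpha_g)^E$ and $S_i=S\cap[1,Q^{2i}]$ for $i\ge1$. Let $\rho_i$ be the smallest ratio greater than one between elements of $S_i$. These elements have exponents $O(iE)$, so $S_i$ can be listed in time polynomial in $iE$, and Baker's theorem gives $\log\rho_i\ge(iE)^{-C}$.

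Since $\rho_1\le\alpha_1$, the number $\log\rho_i$ can be halved at only $O(\log E)$ successive steps from $i=1$. Hence some $i=O(\log E)$ satisfies $\rho_{i+1}>\sqrt{\rho_i}$. Taking $T=S_{i+1}$ and $\rho=\rho_i$ gives (a) and the bounds on $\rho$.

Choose $t$ with $t,\rho t\in S_i$. For $e\in\Gamma_E$, the number $s=Q/e$ belongs to $S_1$, so both $st$ and $s\rho t$ belong to $T$. Thus (b) holds with $y'=1/(s\rho t)$ and $\kappa=(\rho-1)/(Q\rho t)$. □

Next we use the absolute values $|\cdot|_v$ of $K$, each normalised to extend the ordinary or a $p$-adic absolute value of $\mathbb Q$. The one given by $K\subset\mathbb R$ is denoted by $v_0$. We need two standard facts (Bombieri & Gubler, 2006, Chapter 1). The product formula says that a fixed positively weighted sum of the numbers $\log|x|_v$ vanishes for every $x\neq0$. Northcott's theorem says that $K$ has only finitely many elements of bounded height.

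**Lemma 2.** *There is a sequence $s_0=1,s_1,s_2,\dots$ in $\Gamma\cap[1,\infty)$, with $s_j$ computable in time polynomial in $j$, such that the ratios $s_{j+1}/s_j$ take finitely many values and*

$$|s_j|_v\ge\mu^j/C\qquad(j\ge0)\tag{1}$$

*for some fixed $v\ne v_0$ and $\mu>1$. If $\Gamma$ has rank at least two, the sequence can be chosen bounded in $\mathbb R$.*

*Proof.* If $\Gamma$ has rank one, it is generated by some $\beta>1$, and $K=\mathbb Q(\beta)$. Either $\beta$ is not an algebraic integer or it has another conjugate of modulus greater than one. In both cases $|\beta|_v>1$ for some $v\ne v_0$, and we take $s_j=\beta^j$.

Otherwise, we may assume that $\alpha_1$ and $\alpha_2$ are multiplicatively independent. Put $\theta=\log\alpha_1/\log\alpha_2$ and $s_j=\alpha_1^j\alpha_2^{-\lfloor j\theta\rfloor}\in[1,\alpha_2)$. The ratios $s_{j+1}/s_j$ take at most two values, and

$$\log|s_j|_v=j\chi_v+(j\theta-\lfloor j\theta\rfloor)\log|\alpha_2|_v,\qquad \chi_v=\log|\alpha_1|_v-\theta\log|\alpha_2|_v .$$

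If every $\chi_v$ were zero, the distinct numbers $s_j$ would have bounded height, contrary to Northcott's theorem. By the product formula, some $\chi_v$ is therefore positive. This $v$ is not $v_0$, because $\chi_{v_0}=0$. □

The set $S$ spans $K$ over $\mathbb Q$, so we can fix a basis $W\subset S$ of $K$. The next lemma is related to the density of values of polynomials with bounded coefficients (Feng, 2016). It is also related to representations of integers as sums of numbers $2^i3^j$ of similar size (Blecksmith, McCallum, & Selfridge, 1998; van Doorn & Everts, 2025), which suggested our use of a bounded sequence. We need exponential accuracy and an efficient construction.

**Lemma 3.** *There is a constant integer $C_0$ with the following property. Given $J\ge0$ and $\xi\in K\cap[0,1]$, we can compute integers $c_{j\omega}$ with $|c_{j\omega}|\le C_0$ and*

$$\Big|\sum_{j=0}^J\sum_{\omega\in W}c_{j\omega}s_j\omega-\xi\Big|\le C_0\mu^{-J},$$

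*in time polynomial in $J$ and the encoding length of $\xi$.*

*Proof.* View $K$ inside $V=K\otimes\mathbb R\cong\mathbb R^d$. This space is a product of copies of $\mathbb R$ and $\mathbb C$, with coordinates given by the embeddings $\sigma:K\to\mathbb C$. Let $\Lambda_J$ be the lattice generated by the numbers $s_j\omega$ with $j\le J$ and $\omega\in W$. Put

$$M_\sigma=\max_{j\le J}|\sigma s_j|\ge1,\qquad \delta=\operatorname{covol}(\Lambda_J)\Big/\prod_{\sigma\ne\mathrm{id}}M_\sigma .$$

We claim that $\delta\le C\mu^{-J}$. If $v$ is archimedean, this follows from (1) and $\Lambda_0\subseteq\Lambda_J$. Otherwise, let $I=[\Lambda_J:\Lambda_0]$. Then $Is_J\in\Lambda_0$, so $|I|_v|s_J|_v\le C$. As $|I|_v\ge1/I$, inequality (1) gives $I\ge\mu^J/C$, and the claim follows.

*A lattice point near $\xi$.* By Minkowski's convex body theorem, there is a nonzero $x\in\Lambda_J$ with $|x|\le C\delta$ and $|\sigma x|\le M_\sigma$ for $\sigma\ne\mathrm{id}$. Fix a positive integer $D$ with $D\omega\omega'\in\Lambda_0$ for all $\omega,\omega'\in W$. Then $xD\Lambda_0\subseteq\Lambda_J$.

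Let $\tilde\xi\in V$ have identity coordinate $\xi$ and all other coordinates zero. Round $\tilde\xi/x$ to a nearest point of the fixed lattice $D\Lambda_0$, and multiply by $x$. The result is a point $\zeta\in\Lambda_J$ with

$$|\zeta-\xi|\le C\mu^{-J},\qquad |\sigma\zeta|\le CM_\sigma\quad\text{for every }\sigma.\tag{2}$$

*Bounded real coefficients.* Split $\zeta$ into its components in the factors of $V$. For the component belonging to $\sigma$, choose $j$ with $|\sigma s_j|=M_\sigma$. After division by $s_j$, this component is a bounded vector, so it has bounded real coordinates in the basis $W$. Adding the components gives

$$\zeta=\sum_{j,\omega}\bar c_{j\omega}s_j\omega\ \text{ in }V,\qquad \bar c_{j\omega}\in[-C,C].\tag{3}$$

To find such $\zeta$ and $\bar c$, solve the mixed integer program consisting of (3) and the first inequality of (2). Its only integer variables are the $d$ coordinates of $\zeta$ in a basis of $\Lambda_J$. The equations in (3) have rational coefficients in the basis $W$. Write the inequality in terms of $\bar c$, and replace its coefficients by rational approximations with error at most $\mu^{-J}/(J+1)$. This costs only a constant factor in the tolerance. Since $d$ is fixed, the algorithm of Lenstra (1983) solves the program in polynomial time.

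*Bounded integer coefficients.* Using the Hermite normal form, compute some integer vector $c'$ with $\zeta=\sum c'_{j\omega}s_j\omega$. Then $\bar c-c'$ lies in the $Jd$-dimensional space of real linear relations among the vectors $s_j\omega\in V$.

For each $j<J$ and $\omega\in W$, express $s_{j+1}\omega$ in the basis $s_jW$ and clear denominators. These $Jd$ integer relations are triangular, so they form a basis of that space. Their entries are bounded, because $s_{j+1}/s_j$ takes finitely many values, and each coordinate occurs in at most $d+1$ of them. Expand $\bar c-c'$ in this basis, round the coefficients down, and add the resulting integer relation to $c'$. We obtain an integer representation of $\zeta$ within $O(1)$ of $\bar c$ in every coordinate. □

Now take an SP instance of encoding length at most $\ell$, where we may assume that $\ell$ exceeds any given constant. Put

$$A=1+b+\sum_{r,x}a_{rx}=2^{O(\ell)},\qquad \varepsilon=2^{-\ell^2}.$$

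In particular, $\varepsilon A\le1$. We call a quantity *moderate* if it is at most $\ell^{O(1)}$ when $\Gamma$ has rank at least two, and at most $2^{O(k)}\ell^{O(1)}$ when $\Gamma$ has rank one.

**Lemma 4.** *For a moderate $E$, we can compute in moderate time, for each entry $a_{rx}$, a number $V_{rx}\in\Gamma_E$ (its leader) and a nonempty multiset $F_{rx}$ of elements of $\Gamma_E$ (its followers) satisfying the two conditions below. Here $U_{rx}$ is the sum of all members of $F_{r1},\dots,F_{rx}$.*

*(C1) $|U_{rx}-V_{rx}-\varepsilon a_{rx}|\le\varepsilon/(4kq)$.*

*(C2) All leaders and followers of list $r$ are at least $B_r$, where $B_r\ge\max\{1,\ 16q^2\sum_{r'<r}U_{r'q}\}$.*

*Proof.* Write $\alpha=\alpha_1$, and treat the lists in order. For list $r$, let $B_r=\alpha^{h_r}$ be the least power of $\alpha$ that satisfies the inequality in (C2). Choose $J=O(h_r+\ell^2)$ with $B_rC_0\mu^{-J}\le\varepsilon/(4kq)$, and put

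$$Z=(C_0+1)B_r\sum_{j=0}^J\sum_{\omega\in W}s_j\omega .$$

Let $p\ge h_r$ be the least integer with $\alpha^p(\alpha-1)\ge Z+1$, and set $V_{rx}=\alpha^{p+x}$.

We construct $F_{r1},\dots,F_{rq}$ in order, starting with $U_{r0}=0$. The desired sum of $F_{rx}$ is

$$G=V_{rx}+\varepsilon a_{rx}-U_{r,x-1}.$$

For $x\ge2$, condition (C1) gives $U_{r,x-1}\le V_{r,x-1}+1$. Hence $0\le G-Z\le\alpha^{p+q}$, and this also holds for $x=1$.

Expand $G-Z$ greedily in the powers $\alpha^{p+q},\dots,\alpha^{h_r}$, and put the powers used into $F_{rx}$. Each is used at most $\alpha$ times, and the remainder is $B_r\xi$ with $0\le\xi<1$. Apply Lemma 3 to $\xi$, and add $C_0+1+c_{j\omega}\ge1$ copies of each $B_rs_j\omega$ to $F_{rx}$. The sum of $F_{rx}$ is now within $B_rC_0\mu^{-J}$ of $G$. Thus (C1) and (C2) hold.

It remains to bound the exponents. Since $\sum_{r'\le r}U_{r'q}\le2U_{rq}\le2(\alpha^{p+q}+1)$, both $p+q$ and $h_{r+1}$ are at most

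$$h_r+O\Big(\ell+\log(J+1)+\log\max_{j\le J}s_j\Big).$$

Also $h_1=0$ and $k\le\ell$. If the sequence $s_j$ is bounded, induction gives $h_r=O(r\ell)$. In rank one we have $\log s_j=O(j)$, so $h_{r+1}=O(h_r+\ell^2)$ and $h_r\le2^{O(r)}\ell^2$. The exponents in list $r$, and the number of members of each $F_{rx}$, are $O(p+q+J)$. Therefore $E$ and the running time are moderate. □

**Lemma 5.** *In moderate time, we can construct an instance of P1($S$) and a number $z_0$ such that every feasible solution has cost at least $z_0$, and the feasible solutions of cost $z_0$ correspond one-to-one to the solutions of the SP instance. On these solutions, the 0-1 variable indicating the choice of $a_{rx}$ is an affine function of $t$.*

*Proof.* Apply Lemma 4 and then Lemma 1. Measuring frequencies in units of $\kappa$ only rescales $N$ and the objective, so we assume $\kappa=1$. Put

$$\gamma=\frac12\Big(1-\frac1\rho\Big),\qquad \lambda=\frac{\gamma}{3q}.$$

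Since $\log E=O(\ell)$, we have $\lambda\ge2^{-O(\ell)}$. For large $\ell$, therefore,

$$\varepsilon<\frac{\lambda}{8\rho A}.\tag{4}$$

*The instance.* Create one item $i$ for each leader and each follower. Denote its value in $\Gamma_E$ by $e_i$, and associate with it the frequencies $y_i'$ and $\rho y_i'$ that differ by $e_i$. By Lemma 1(a), no frequency lies strictly between them. For a follower in $F_{rx}$, write $x(i)=x$. Define

$$\pi_i=\begin{cases}(1-\lambda x(i))\,e_i,&\text{if $i$ is a follower},\\[2pt] \displaystyle\sum_{f\in F_{r1}\cup\dots\cup F_{rx}}\pi_f-\varepsilon a_{rx},&\text{if $i$ is the leader }V_{rx}.\end{cases}$$

Set $\eta_i=\pi_i/e_i$ and $w_i=\eta_i\rho (y_i')^2$. Raising item $i$ from $y_i'$ to $\rho y_i'$ then uses $e_i$ units of capacity and saves $\pi_i$ in cost.

We have $|\eta_i-1|\le\gamma$, so the weights are positive. This is clear for followers. For a leader, (C1), (4) and $U_{rx}\le2V_{rx}$ give

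$$|\pi_i-V_{rx}|\le\lambda qU_{rx}+\varepsilon\le3\lambda qV_{rx}=\gamma V_{rx}.$$

Let $y^0$ place every leader at its upper frequency and every follower at its lower frequency. Set

$$N=u(y^0)+\varepsilon(b+\tfrac12),\qquad z_0=z(y^0)-\varepsilon b .$$

*A lower bound on the cost.* Let $y$ be feasible. Move each $y_i$ to the nearer of its two associated frequencies, obtaining $\hat y$, and put $\Omega=\sum_i|y_i-\hat y_i|$. The function $\phi_i(s)=w_i/s+s$ satisfies

$$\phi_i(s)-\phi_i(\rho y_i')\ge(s-\rho y_i')(1-\eta_i/\rho)\quad\text{for } s\ge\rho y_i',$$

$$\phi_i(s)-\phi_i(y_i')\ge(y_i'-s)(\eta_i\rho-1)\quad\text{for } 0<s\le y_i'.$$

Both $1-\eta_i/\rho$ and $\eta_i\rho-1$ are at least $\gamma$. Hence

$$z(y)+u(y)\ge z(\hat y)+u(\hat y)+\gamma\Omega.\tag{5}$$

Call item $i$ *switched* if $\hat y_i\ne y_i^0$. For a follower $i$ of list $r$, define

$$\delta_i=\mathbf 1[i\text{ is switched}]-\#\{x\ge x(i): V_{rx}\text{ is switched}\}.$$

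Summing over the followers of list $r$, put $\Delta_r=\sum\delta_ie_i$ and $\Phi_r=\sum x(i)\delta_ie_i$. Let $\Delta=\sum_r\Delta_r$ and $\Phi=\sum_r\Phi_r$, and let $a^*$ be the sum of the entries whose leaders are switched. The definitions and (C1) give

$$u(\hat y)-N=\Delta+\varepsilon(a^*-b-\tfrac12)+\psi,\qquad|\psi|\le\varepsilon/4,\tag{6}$$

$$z(\hat y)-z_0=-\Delta+\lambda\Phi-\varepsilon(a^*-b).\tag{7}$$

Substituting (6) and (7) into (5), we obtain

$$z(y)-z_0\ge\lambda\Phi+\gamma\Omega+(N-u(y))-\varepsilon.\tag{8}$$

Equation (6) also gives $|\Delta|\le\Omega+(N-u(y))+\varepsilon A$. Therefore

$$z(y)-z_0\ge\lambda\Phi+\gamma|\Delta|-2\varepsilon A.\tag{9}$$

Let $x$ be the largest index of a switched leader in list $r$, with $x=0$ if there is none. Then $\delta_i\ge0$ when $x(i)>x$, and $\delta_i\le0$ when $x(i)\le x$. It follows that

$$\Phi_r-(x+\tfrac12)\Delta_r=\sum\big(x(i)-x-\tfrac12\big)\delta_ie_i\ge\tfrac12\sum|\delta_i|e_i,$$

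and so

$$\Phi_r\ge\tfrac12\sum|\delta_i|e_i-2q|\Delta_r|.\tag{10}$$

Call list $r$ *consistent* if all its $\delta_i$ vanish. Since $F_{r1}$ is nonempty, this means that either nothing in the list is switched, or the switched items are exactly one leader $V_{rx}$ and the members of $F_{r1},\dots,F_{rx}$.

*Case 1: some list is inconsistent.* Let $r$ be the last such list. As $|\delta_i|\le q$, condition (C2) gives

$$\tau:=\sum_{r'<r}|\Delta_{r'}|\le q\sum_{r'<r}U_{r'q}\le\frac{B_r}{16q}.$$

Later lists contribute nothing to $\Delta$ or $\Phi$, so $|\Delta_r|\le|\Delta|+\tau$. Summing (10) over the lists, we get

$$\Phi\ge\frac{B_r}2-2q(|\Delta|+2\tau)\ge\frac14-2q|\Delta|.$$

Since $\gamma=3q\lambda$, inequalities (9) and (4) give $z(y)-z_0\ge\lambda/4-2\varepsilon A>0$.

*Case 2: all lists are consistent and $y\ne\hat y$.* Here $\Phi=0$. For an item with $y_i\ne\hat y_i$, Lemma 1(a) gives

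$$|y_i-\hat y_i|\ge y_i'(1-\rho^{-1/2})=\frac{e_i}{\rho+\sqrt\rho}\ge\frac1{2\rho}.$$

By (8) and (4), $z(y)-z_0\ge\gamma/(2\rho)-\varepsilon>0$.

*Case 3: all lists are consistent and $y=\hat y$.* Vectors of this form correspond one-to-one to choices of at most one entry from each list, and they have $\Delta=\Phi=0$. By (6), such a vector is feasible exactly when the integer $a^*$ is at most $b$. By (7), its cost is $z_0+\varepsilon(b-a^*)$.

These cases prove the bound and the correspondence. In Case 3, the interval of each leader takes one of two values, according to whether its entry is chosen. This proves the last assertion. □

*Proof of Theorem 1.* For $q=1$, SP is the subset sum problem. Part (i) therefore follows from Lemma 5.

For (ii), a polynomial algorithm for P1($S$) would solve SP in time $2^{O(k)}\ell^{O(1)}$. The perfect code problem asks whether the closed neighbourhoods of some $k$ vertices partition the vertex set $\{1,\dots,\nu\}$ of a graph. It is W[1]-hard with parameter $k$ (Downey & Fellows, 1995). Give each vertex the number $1+\sum_j(k+1)^j$, where $j$ ranges over its closed neighbourhood. Take $k$ copies of this list, and set $b=k+\sum_{j=1}^\nu(k+1)^j$. No carries occur in base $k+1$, so this SP instance is equivalent to the perfect code instance. Thus FPT = W[1] would follow.

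Finally, ETH excludes time $2^{o(R)}$ for subset sum with $R$ numbers of $O(R)$ bits. This follows from the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001) and the usual reduction from 3-SAT. Given such an instance, pad it with zeros and divide it into $k=\lceil\sqrt R\,\rceil$ blocks of $k$ numbers. Let list $r$ have one entry for each nonempty subset of block $r$, equal to the sum of that subset. Then $\ell=2^{O(\sqrt R)}$, so Lemma 5 produces an equivalent instance of P1($S$) in time $2^{O(\sqrt R)}$. An $L^{o(\log L)}$ algorithm would solve it in time $2^{o(R)}$. □

Restricting each item in Lemma 5 to its two associated frequencies preserves all solutions of cost $z_0$. What remains is a knapsack instance with sizes $e_i$ and profits $\pi_i$. Multiplying the sizes and the capacity by $(\alpha_1\cdots\alpha_g)^E$ puts the sizes in $S$.

**Corollary 1.** *Theorem 1 also holds for the 0-1 knapsack problem with sizes in $S$, where sizes may be repeated and the profits and capacity belong to $K$. In particular, knapsack is NP-hard when every size has the form $2^i3^j$.*

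## 3. Polynomial time solvable case

We now solve the remaining rules, together with a larger family that includes calendars such as $\{1,2,\dots,6\text{ days},\ 1,2,4,8,\dots\text{ weeks}\}$. Number the items so that $w_1\ge\dots\ge w_n$. As Silver and Moon (1999) observed, some optimal solution then has $y_1\ge\dots\ge y_n$. Indeed, exchanging two frequencies that are in the wrong order preserves feasibility and does not increase the cost.

The algorithm passes through the frequencies in decreasing order. At node $(i,j,U)$, items $1,\dots,i-1$ have been fixed, and all other items provisionally have frequency $Y_j$. The number $U$ is the maximum of $N$ and the resulting total frequency.

**Algorithm Levels**

**(Step 1)** Create the source $(1,m,\max\{N,nY_m\})$.

**(Step 2)** From each node $(i,j,U)$ with $i\le n$, create:

- a *fixing arc* of length $w_i/Y_j$ to $(i+1,j,U)$;
- if $j\ge2$, an arc of length zero to $(i,j-1,U')$, where $U'=\max\{N,\ U-(n-i+1)(Y_j-Y_{j-1})\}$, provided that $U'\le N+nY_{j-1}$.

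Merge identical nodes, and continue until no new node appears.

**(Step 3)** Find a shortest path from the source to a sink, that is, to a node of the form $(n+1,j,N)$. Read the frequencies from its fixing arcs. If there is no such path, report infeasibility.

**Theorem 2.** *Fix a Pisot or Salem number $\beta$ of degree $d$ and a finite set $F$ of positive elements of $\mathbb Q(\beta)$. If $T\subset\{f\beta^p:f\in F,\ p\in\mathbb Z\}$ and the data belong to $\mathbb Q(\beta)$, then Levels creates $O(mn^{d+1})$ nodes and solves (P1) in polynomial time.*

*Proof.* A path from the source to a sink defines a feasible solution with $y_1\ge\dots\ge y_n$, and its length is the cost of that solution. Conversely, follow the steps prescribed by such a solution. The fixed items always use at most $N$, so the provisional total at level $j$ is at most $N+nY_j$. All the required arcs are therefore present, and the algorithm is correct.

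To count the nodes, fix $i$ and $j$, and consider a node with $U>N$. Then $U/Y_j$ is a sum of $n$ ratios $Y_l/Y_j$ with $l\ge j$. Each ratio is at least one and has the form $(f/f')\beta^p$, so $p\ge-C$, where constants now depend on $\beta$ and $F$.

Since $\beta$ is an algebraic integer, all these ratios belong to $D^{-1}\mathbb Z[\beta]$ for a fixed integer $D$. Since its other conjugates have modulus at most one, the images of the ratios under all non-identity embeddings are bounded. Thus $U/Y_j$ lies in a fixed lattice of rank $d$. Its identity coordinate lies in $(N/Y_j,\ N/Y_j+n]$, and its other coordinates have modulus $O(n)$. There are $O(n^d)$ such lattice points. Summing over $i$ and $j$ gives the bound, and all numbers involved have polynomial encoding length. □

For $S$ of Pisot–Salem type, we may take $\beta$ to be the generator of $\Gamma$ greater than one, because positive powers of Pisot or Salem numbers are again such numbers. A rational number is an algebraic integer only if it is an integer, and P = NP would imply FPT = W[1]. Theorems 1 and 2 therefore give the dichotomy.

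**Corollary 2.** *Assume FPT ≠ W[1]. Then P1($S$) is solvable in polynomial time if and only if $S$ is of Pisot–Salem type. For rational generators, this holds if and only if they are all powers of one integer.*

## 4. Relaxation methods

Consider a system of linear constraints in $t_1,\dots,t_n$ and any number of auxiliary continuous variables. The system may depend on $T$, $n$ and $N$, but not on the weights. The LP relaxation of the multiple-choice knapsack model is an example. We call such a system an *exact relaxation* if, for every positive real vector $w$, the minimum of $\sum_iw_it_i$ over it equals the optimal value of (P1). Its *size* is its number of inequalities.

**Theorem 3.** *(i) For the interval sets of Theorem 2, and hence for every $S$ of Pisot–Salem type, there is an exact relaxation of size $O(mn^{d+1})$.*

*(ii) If $S$ is not of Pisot–Salem type, there are instances of P1($S$), with $M=n+m$ tending to infinity, for which every exact relaxation has size $M^{\Omega(\log M/\log\log M)}$. If $\Gamma$ has rank at least two, the bound improves to $2^{M^{\Omega(1)}}$.*

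*Proof.* (i) We use the standard passage from a dynamic program to an LP (Martin, Rardin, & Campbell, 1990). The nodes and arcs of Levels do not depend on $w$. Send one unit of nonnegative flow from the source to the sinks. Let $t_i'$ be the sum, over the fixing arcs of item $i$, of the flow divided by the frequency of the arc. By path decomposition, $t'$ ranges over the convex hull of the feasible interval vectors that are sorted in nondecreasing order.

Add the equation $\sum_it_i=\sum_it_i'$. For $p=1,\dots,n-1$, add a free variable $\theta_p$ and the constraints

$$v_{pi}\ge0,\quad v_{pi}\ge t_i-\theta_p\quad(i=1,\dots,n),\qquad p\,\theta_p+\sum_{i=1}^nv_{pi}\le\sum_{i=n-p+1}^nt_i'.$$

These $O(n^2)$ inequalities say that, for each $p$, the $p$ largest entries of $t$ sum to at most the $p$ largest entries of $t'$. Together with the equation, this holds exactly when $t$ is a convex combination of permutations of $t'$ (Rado, 1952). Feasibility in (P1) is invariant under permutations, so the system projects onto the convex hull of all feasible interval vectors.

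(ii) Göös, Jain, and Watson (2018, Theorem 1 and the remark following it) constructed bounded-degree graphs with $\nu$ vertices for which every linear system projecting onto the independent set polytope has $2^{\Omega(\nu/\log\nu)}$ inequalities.

We encode such a graph as a subset sum instance in the usual way (compare Pokutta & Van Vyve, 2013; Avis & Tiwary, 2015). Give edge $j$ the number $4^j$, give each vertex the sum of the numbers of its edges, and take the target $\sum_j4^j$. No carries occur, so the vertex parts of the solutions are exactly the independent sets. There are $O(\nu)$ numbers, each of $O(\nu)$ bits.

Convert this instance to SP as in the proof of Theorem 1, using one number per list in rank at least two and using blocks in rank one. Lemma 5 gives an instance of P1($S$) with $M\le\nu^{O(1)}$ or $M\le2^{O(\sqrt\nu)}$, respectively. Let $w^*$ be its weight vector, and let $\Pi$ be the convex hull of its feasible interval vectors. By Lemma 5, the face of $\Pi$ that minimises $w^*\cdot t$ maps affinely onto the independent set polytope.

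Let $P$ be the projection onto $t$ of an exact relaxation. Every positive objective has the same minimum on $P$ and on $\Pi$, so $P+\mathbb R_+^n=\Pi+\mathbb R_+^n$. Since $w^*$ is strictly positive, it has the same set of minimisers in $P$ and in $\Pi$. Fixing $w^*\cdot t$ at its optimal value thus turns the relaxation into a system that projects onto the independent set polytope, with no additional inequality. Its size is therefore $2^{\Omega(\nu/\log\nu)}$, which gives both bounds. □

## 5. Conclusions

We classified the problem of Silver and Moon for every interval rule generated multiplicatively by finitely many real algebraic numbers greater than one. Rules of Pisot–Salem type admit a polynomial algorithm and an exact LP relaxation of polynomial size. Every other rule has no such relaxation and, unless FPT = W[1], no such algorithm. Among rational rules of this kind, power-of-two policies and their analogues for other integers are therefore the only tractable ones under that assumption.

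The lower bounds concern exact optimisation in the worst case. They use unequal weights, given with high precision, and a very wide range of intervals, so they do not conflict with the good performance of heuristics on ordinary data. In rank one, we excluded polynomial algorithms under FPT ≠ W[1] but did not prove NP-hardness. Whether the problem is NP-hard for a fixed ratio such as $3/2$ is left open.
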